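# Synthesis and universality for open linear time-invariant systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong, Rapisarda and Sobociński showed that every complete linear time-invariant (LTI) discrete system is denoted by a string diagram made of static components and delays. We ask which systems can be built when the static components remain available but the delay is replaced by an arbitrary kit of LTI systems, controllable or not.

Over any field, our main result answers this by an inclusion of modules over a Laurent polynomial ring in two variables. For finite kits the inclusion is decidable from the field operations. We deduce a completeness theorem in the style of Post. The maximal proper subprops containing the static systems form two families. One is indexed by the maximal subfields of $k(s)$ over $k$. The other is indexed by irreducible Laurent polynomials, and is invisible to transfer functions.

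Finally, we show that if a system of order $\delta\ge2$ can build a delay at all, then $\delta-1$ copies of it suffice. This is optimal whenever the characteristic does not divide $\delta(\delta-1)$.

## 1 Introduction

This paper determines which LTI systems can be assembled from a given supply of components. We work in the prop $\mathsf{LTI}$ of Fong, Rapisarda and Sobociński [FRS], where signals are biinfinite streams over a field $k$ and registers may start in any state. Adders, duplicators, amplifiers and their mirror images are free, but all dynamics must come from the supplied components.

An example shows what is at stake. Write $s$ for the one-step delay. The running example of [FRS] is the system $(s+1)w_1=(s+1)w_2$. Composing it with a delay gives
$$(s+1)(w_2-sw_1)=0. \tag{1}$$
Its output is its delayed input plus an arbitrary multiple of $(-1)^t$. In the transfer function semantics of [BE, BSZ] it *is* a delay, and so generates everything. We shall see that in $\mathsf{LTI}$ no network of copies of (1) is a delay.

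The double delay $w_2=s^2w_1$ does not yield a delay either. Yet the two components together do. Given $u$, use a double delay in reverse to choose $z$ with $(s^2-1)z=u$. Pass $z$ through (1) to get $sz+c(-1)^t$, and then apply $s^2-1$. The result is exactly $su$.

One invariant explains all three facts. We attach to each system a polynomial in two variables, here $(y+1)(x-y)$ and $x^2-y^2$. A kit generates everything exactly when the greatest common divisor of its polynomials is $x-y$.

Questions of this kind go back to Post's work on Boolean gates [Po]. For relations on finite sets they are governed by the Galois theory of [Ge, BKKR]. The closest earlier work is Chasovskikh's on linear automata. He studied expressibility in the presence of an adder [C1] and, over finite fields, decided completeness [C2] and found all maximal classes [C3]. His automata are directed functions, combined by superposition and feedback, and his completeness results do not assume the adder. Our components are relations with a free initial state, and this freedom causes the failure of (1). In behavioural control, implementability theory [vdS] treats a complementary problem, with one copy of a plant and an arbitrary dynamic controller.

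Our contributions, all with static components free, are:

- a necessary and sufficient condition for a system to be buildable from a kit, with a decision procedure for finite kits (Theorems 3.4 and 4.5);
- a description of the controllable systems that a kit builds (Theorem 5.1);
- a test for universality, and the lists of maximal and minimal classes (Theorems 6.1 and 6.2, Proposition 6.3);
- the worst-case number of copies of a universal component needed to build a delay, exact in characteristic zero (Theorem 7.1).

**Structure of the paper.** After the preliminaries, §3 proves the synthesis criterion and §4 turns it into polynomial algebra. We apply it to controllability in §5, to universality in §6, and to counting components in §7. Three proofs are deferred to the appendix.

## 2 Preliminaries

Throughout, $k$ is a field, $R=k[s,s^{-1}]$, $K=k(s)$ and $E=k^{\mathbb Z}$, with $(sw)(t)=w(t-1)$. Unadorned tensor products are over $k$. The unit impulse $\iota\in E$ generates a free $R$-module. Each nonzero $h\in R$ acts surjectively on $E$, and $\ker h\cong R/(h)$ as an $R$-module.

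A **behaviour** is a set $B=\ker P\subseteq E^n$, where $P$ is a matrix over $R$. By Willems' theorem these are the complete LTI systems [Wi]. The arrows $m\to n$ of $\mathsf{LTI}$ are the behaviours in $E^{m+n}$, composed as relations. We use the following result, quoted also in [FRS].

**Proposition 2.1** (Willems [Wi]). *$\ker P\subseteq\ker P'$ iff $P'=XP$ for some matrix $X$ over $R$.*

Thus the module of **equations** $B^\perp=\{r\in R^{1\times n}: rB=0\}$ is the row module of $P$.

We may take $P$ of full row rank $n-d$, with Smith form
$$P=U\,[\,\mathrm{diag}(h_1,\dots,h_{n-d})\;\;0\,]\,U'.$$
Let $Q$ consist of the last $d$ columns of $U'^{-1}$. These form a basis of $\{v\in R^n:Pv=0\}$, and
$$B=B_c\oplus B_a,\qquad B_c=QE^d,\qquad B_a\cong\textstyle\bigoplus_i\ker h_i .$$
The summand $B_c$ is the **controllable part** of $B$, and $B_a$ is finite-dimensional. The behaviour is **controllable** iff $B=B_c$, that is, iff every $h_i$ is a unit.

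After permuting terminals, the kernel of $P$ in $K^n$ is the graph of a **transfer matrix** $H$. The **transfer field** $F(B)$ is the field generated over $k$ by the entries of $H$. It is the least intermediate field over which this kernel has a basis, so it involves no choices.

By **Lüroth's theorem** [Sc], every field $F$ with $k\subsetneq F\subseteq K$ is $k(p/q)$ for some coprime $p,q\in k[s]$. Moreover $[K:F]=\max(\deg p,\deg q)$.

## 3 Networks

In this section we formalise building a system from components, and characterise when it is possible.

### 3.1 Kits and classes

A behaviour is **static** if it is $W\otimes E$ for a subspace $W\subseteq k^n$. These are the denotations of the delay-free diagrams of [FRS].

**Definition 3.1.** A **class** is a subprop of $\mathsf{LTI}$ containing all static behaviours. A **kit** $\mathcal G$ is a set of behaviours, and $\langle\mathcal G\rangle$ is the least class containing it. The kit is **universal** if $\langle\mathcal G\rangle=\mathsf{LTI}$.

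Bent wires are static, so we may ignore the division of terminals into domain and codomain. Adders and duplicators show that classes are closed under sums and intersections of behaviours.

A **network** with components $B_1,\dots,B_m$, repetitions allowed, is a behaviour
$$D=\{\,Cz : z\in E^l,\ A_jz\in B_j\ \text{for } j=1,\dots,m\,\}, \tag{2}$$
where $C$ and the $A_j$ are matrices over $k$.

Every diagram made of boxes $B_1,\dots,B_m$ and static generators denotes such a network. Indeed, the static generators confine the signals on the wires to a static behaviour, which we parametrise by $z$. Conversely, (2) is the composite of $B_1\oplus\dots\oplus B_m$ with a static relation. Hence $\langle\mathcal G\rangle$ is the set of networks with components in $\mathcal G$.

### 3.2 The synthesis criterion

The idea is to pair a trajectory with an equation without evaluating the result. For $w\in E^n$ and $r\in R^{1\times n}$ put
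$$w\boxtimes r=\textstyle\sum_i w_i\otimes r_i\ \in\ E\otimes R .$$
If $A$ is a matrix over $k$, then $(Aw)\boxtimes r=w\boxtimes(rA)$.

**Definition 3.2.** Let $J(B)$ be the $k$-span of $\{w\boxtimes r: w\in B,\ r\in B^\perp\}$. For a kit, let $J(\mathcal G)=\sum_{B\in\mathcal G}J(B)$.

The next lemma converts tensor identities into networks and back, using one component for each summand. It is similar in spirit to Herzog's criterion for the vanishing of a tensor [He].

**Lemma 3.3.** *Let $w\in E^n$ and $r\in R^{1\times n}$, and let $B_1,\dots,B_m$ be behaviours. The following are equivalent.*

1. *Some network $D$ with components $B_1,\dots,B_m$ has $w\in D$ and $r\in D^\perp$.*
2. *$w\boxtimes r=\sum_{j=1}^m w^{(j)}\boxtimes r^{(j)}$ for some $w^{(j)}\in B_j$ and $r^{(j)}\in B_j^\perp$.*

*Proof.* Assume the first statement, with $D$ as in (2) and $B_j=\ker P_j$. The row $rC$ vanishes on the common kernel of the matrices $P_jA_j$. By Proposition 2.1, $rC=\sum_j r^{(j)}A_j$ with $r^{(j)}\in B_j^\perp$. Write $w=Cz$ with every $A_jz\in B_j$. Then
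$$w\boxtimes r=z\boxtimes rC=\textstyle\sum_j (A_jz)\boxtimes r^{(j)}.$$

Assume the second statement. Let $z_1,\dots,z_l$ be a $k$-basis of the span in $E$ of all coordinates of $w$ and of the $w^{(j)}$. Then $w=Cz$ and $w^{(j)}=A_jz$ for matrices $C,A_j$ over $k$. These define a network $D$ containing $w$. The hypothesis becomes
$$z\boxtimes\big(rC-\textstyle\sum_j r^{(j)}A_j\big)=0.$$
Since the $z_i$ are independent, $rC=\sum_j r^{(j)}A_j$. Hence $r\in D^\perp$. ∎

**Theorem 3.4.** *For every kit $\mathcal G$ and behaviour $B$,*
$$B\in\langle\mathcal G\rangle\iff J(B)\subseteq J(\mathcal G).$$

*Proof.* If $B$ is a network over $\mathcal G$, apply Lemma 3.3 with $D=B$.

Conversely, suppose $J(B)\subseteq J(\mathcal G)$, and let $w\in B=\ker P$. For each row $r$ of $P$, Lemma 3.3 gives a member of $\langle\mathcal G\rangle$ that contains $w$ and satisfies $r$. Intersecting these, we obtain $D_w\in\langle\mathcal G\rangle$ with $w\in D_w\subseteq B$.

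Let $w$ range over the columns of $Q\iota$ and a basis of $B_a$. Let $D\subseteq B$ be the sum of these finitely many $D_w$, so that $D\in\langle\mathcal G\rangle$. Any $r\in D^\perp$ kills $B_a$. It also satisfies $rQ\iota=0$, so $rQ=0$ and $r$ kills $B_c$. Thus $B$ satisfies every equation of $D$, and $B=D$. ∎

## 4 The obstruction polynomial

The space $J(\mathcal G)$ is in general infinite-dimensional. We now show that most of it is described by a single polynomial.

### 4.1 Definition

The ring $\Lambda=k[x^{\pm1},y^{\pm1}]$ acts on $E\otimes R$, with $x$ acting as $s$ on the first factor and $y$ as $s$ on the second. For $v\in R^n$ and $e\in E$,
$$(ve)\boxtimes r=r(y)v(x)\cdot(e\otimes1). \tag{3}$$

Call a nonzero element of $\Lambda$ **primitive** if it has no non-unit factor in $k[x^{\pm1}]$. By Gauss's lemma, divisibility by a primitive element means the same in $\Lambda$ as in the principal ideal domain $k(x)[y^{\pm1}]$.

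**Definition 4.1.** Let $\mathfrak e\subseteq\Lambda$ be the ideal generated by the entries of the matrices $P(y)Q(x)$ belonging to the members of $\mathcal G$. The **obstruction polynomial** $\chi_{\mathcal G}\in\Lambda$ is the primitive generator of $\mathfrak e\cdot k(x)[y^{\pm1}]$, or $0$ if $\mathfrak e=0$.

The ideal $\mathfrak e$ depends only on the row modules of the $P$ and the column modules of the $Q$. So $\chi_{\mathcal G}$ is well defined up to a unit, which we ignore. Concretely, it is the gcd of the entries, with factors in $x$ alone removed. Since $P(x)Q(x)=0$, it is divisible by $x-y$. We write $\chi_B$ for $\chi_{\{B\}}$.

The $R$-module $K$ is divisible, hence injective. We may therefore fix an $R$-linear map
$$\rho\colon E\to K,\qquad \rho(\iota)=1.$$
It kills torsion, and it is surjective because $E$ is divisible.

**Lemma 4.2.**

1. *$J(\mathcal G)=\chi_{\mathcal G}\cdot(E\otimes R)+\sum_{B\in\mathcal G}\operatorname{span}(B_a\boxtimes B^\perp)$.*
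2. *If $B\in\langle\mathcal G\rangle$ then $\chi_{\mathcal G}\mid\chi_B$. In particular $\chi_{\langle\mathcal G\rangle}=\chi_{\mathcal G}$.*
3. *If $B$ is controllable and $\chi_{\mathcal G}\mid\chi_B$, then $B\in\langle\mathcal G\rangle$.*

*Proof.* By (3), the controllable parts contribute $\mathfrak e\cdot(E\otimes R)$ to $J(\mathcal G)$. We have $\mathfrak e\subseteq\chi_{\mathcal G}\Lambda$, and $c(x)\chi_{\mathcal G}\in\mathfrak e$ for some nonzero polynomial $c$. As $c(x)$ acts surjectively, $\mathfrak e\cdot(E\otimes R)=\chi_{\mathcal G}\cdot(E\otimes R)$. This proves part 1.

The map $\rho\otimes1\colon E\otimes R\to k(x)[y^{\pm1}]$ therefore sends $J(\mathcal G)$ onto the ideal $(\chi_{\mathcal G})$. Part 2 now follows from Theorem 3.4. So does part 3, because a controllable $B$ has $J(B)=\chi_B\cdot(E\otimes R)$. ∎

### 4.2 Factorisation

The obstruction polynomial has two factors. One records the field $F(\mathcal G)$ generated over $k$ by the transfer fields of the members of $\mathcal G$. The other records the defect of system (1).

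Let $W_B\subseteq k^n$ be the span of the coefficient vectors of the columns of $Q$. Equivalently, $W_B=\{w(0):w\in B_c\}$.

**Definition 4.3.** For nonzero $h\in R$, a behaviour $B$ is **blind to $h$** if $W_B\otimes\ker h\subseteq B$.

In words, any solution of $he=0$ can be added to a trajectory, in any direction that the controllable part uses, without violating the equations. System (1) is blind to $s+1$.

For an intermediate field $F=k(p/q)\ne k$, with $p,q$ coprime, put
$$\Delta_F=p(x)q(y)-p(y)q(x).$$
Recovering $\Delta_F$ as a gcd is the idea of Netto's proof of Lüroth's theorem; see [Sc].

**Proposition 4.4.** *Let $\mathcal G$ be a kit and $F=F(\mathcal G)$.*

1. *If $F=k$ then $\chi_{\mathcal G}=0$. Otherwise $\chi_{\mathcal G}=g(y)\Delta_F$ for a nonzero $g\in R$.*
2. *For an intermediate field $F'\neq k$, we have $\Delta_{F'}\mid\chi_{\mathcal G}$ iff $F\subseteq F'$.*
3. *For nonzero $h\in R$, we have $h(y)\mid\chi_{\mathcal G}$ iff every member of $\mathcal G$ is blind to $h$. When $F\ne k$, this holds iff $h\mid g$.*

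*Proof.* First, for $F\ne k$ the polynomial $\Delta_F$ has no non-unit factor in one variable. Since $p(x)$ and $q(x)$ are independent over $k$, a factor in $y$ alone would divide both $p(y)$ and $q(y)$. The same holds with $x$ and $y$ exchanged.

Now work in $K\otimes K$, the localisation of $\Lambda$ at the nonzero polynomials in $x$ alone and in $y$ alone. For $G\subseteq K$, let $I_G$ be the ideal generated by the elements $a(x)-a(y)$ with $a\in G$. If this ideal is proper, the set of all $a$ with $a(x)-a(y)\in I_G$ is the equaliser of two $k$-algebra maps from $K$ to a nonzero ring, and hence is a field. It is proper, since it vanishes under $x=y$. So $I_G=I_{k(G)}$.

For each member of $\mathcal G$ we have $P=A\,[-H\;\;I]$ and $Q=\left[\begin{smallmatrix}I\\H\end{smallmatrix}\right]A'$, with $A,A'$ invertible over $K$. Thus
$$P(y)Q(x)=A(y)\big(H(x)-H(y)\big)A'(x).$$
It follows that $\chi_{\mathcal G}$ generates $I_F$ in $K\otimes K$. This ideal is $0$ if $F=k$, and is $I_{\{p/q\}}=(\Delta_F)$ otherwise. In the second case, unique factorisation in $\Lambda$ shows that $\chi_{\mathcal G}$ and $\Delta_F$ agree apart from one-variable factors. As $\Delta_F$ has none and $\chi_{\mathcal G}$ is primitive, part 1 follows.

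Likewise $\Delta_{F'}\mid\chi_{\mathcal G}$ iff $I_F\subseteq I_{F'}$. This says that $a\otimes1=1\otimes a$ in $(K\otimes K)/I_{F'}=K\otimes_{F'}K$ for every $a\in F$. That holds iff $F\subseteq F'$, proving part 2.

Finally, $h(y)$ divides all entries of $P(y)Q(x)$ iff $h$ divides all entries of $Pc$ for each $c\in W_B$. By Proposition 2.1, this means that $P(ce)=0$ for all $c\in W_B$ and $e\in\ker h$, which is blindness. The last assertion holds because $h(y)$ is coprime to $\Delta_F$. ∎

We call $g$ the **blind polynomial** of the kit. It is defined up to a unit of $R$.

### 4.3 Deciding synthesis

For an uncontrollable target, the obstruction polynomial must be supplemented by one ideal membership test.

Let $B_i=\ker P_i$ for $0\le i\le m$, and choose a nonzero $h\in R$ that kills every $(B_i)_a$. Let the columns of $T_i$ generate $\{v:P_iv\equiv0\bmod h\}$. Let $\mathfrak a_i\subseteq\Lambda$ be generated by the entries of $P_i(y)T_i(x)$.

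**Theorem 4.5.** *Put $\mathcal G=\{B_1,\dots,B_m\}$. Then $B_0\in\langle\mathcal G\rangle$ iff*
$$\chi_{\mathcal G}\mid\chi_{B_0}\qquad\text{and}\qquad \mathfrak a_0\subseteq\mathfrak a_1+\dots+\mathfrak a_m+\big(h(x),\chi_{\mathcal G}\big).$$
*These conditions can be decided from the $P_i$ by an algorithm using arithmetic operations and zero tests in $k$.*

*Proof.* See Appendix A.1. ∎

## 5 Controllability

In [FRS] the controllable part of a system is computed by a pullback. We can now say when it can be obtained by interconnection. For a kit with a nonconstant transfer function, the answer depends on its blind polynomial.

**Theorem 5.1.** *Let $\mathcal G$ have transfer field $F=k(p/q)\neq k$, with $p,q$ coprime, and blind polynomial $g$.*

1. *The least member of $\langle\mathcal G\rangle$ containing $\ker[p\;\;{-q}]$ is $\ker[gp\;\;{-gq}]$.*
2. *If $g$ is a unit, a controllable $B$ lies in $\langle\mathcal G\rangle$ iff $F(B)\subseteq F$. In particular, $\langle\mathcal G\rangle$ contains the controllable part of each of its members.*
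3. *If $g$ is not a unit, every controllable member of $\langle\mathcal G\rangle$ is static.*

*Proof.* Put $w=(q\iota,p\iota)$ and $r=g\,[p\;\;{-q}]$. By (3) and Lemma 4.2,
$$w\boxtimes r=-g(y)\Delta_F\cdot(\iota\otimes1)\in J(\mathcal G).$$
Lemma 3.3 gives $D\in\langle\mathcal G\rangle$ with $w\in D\subseteq\ker r$.

Every equation satisfied by $w$ is a multiple of $[p\;\;{-q}]$. So any behaviour containing $w$ is $\ker[hp\;\;{-hq}]$ for some $h\in R$, and has obstruction polynomial $h(y)\Delta_F$. If it lies in $\langle\mathcal G\rangle$, then $g\mid h$ by Lemma 4.2, so it contains $\ker r$. This applies in particular to $D$, and proves part 1.

Part 2 follows from Lemma 4.2 and Proposition 4.4(2), since $\chi_{\mathcal G}=\Delta_F$ and $F(B_c)=F(B)$.

For part 3, every member of $\langle\mathcal G\rangle$ is blind to an irreducible factor $\pi$ of $g$. It therefore suffices to show that *a controllable behaviour blind to $\pi$ is static*. For such a $B$, the matrix $P$ has rank $n-d$ over the field $R/(\pi)$, and kills $W_B$ modulo $\pi$. Hence $\dim W_B\le d$. The kernel of $P$ in $K^n$ has dimension $d$ and lies in $W_B\otimes K$, so it equals $W_B\otimes K$. Thus $B=B_c=W_B\otimes E$. ∎

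**Corollary 5.2.** *Taking transfer fields is a bijection from the classes generated by controllable behaviours to the fields between $k$ and $K$.*

*Proof.* Let $\mathcal G$ consist of controllable behaviours. By Lemma 4.2(2) and Proposition 4.4, $\mathcal G$ and $\langle\mathcal G\rangle$ have the same transfer field $F$.

If $F=k$, the members of $\mathcal G$ are blind to every $\pi$, and hence static. Otherwise some member is not static, so $g$ is a unit. Then $\langle\mathcal G\rangle$ is generated by all controllable $B$ with $F(B)\subseteq F$. In both cases $F$ determines the class. Each field $k(p/q)\neq k$ arises from $\ker[p\;\;{-q}]$. ∎

## 6 Universality

We now show that the two failures seen in the introduction are the only possible kinds.

### 6.1 The maximal classes

**Theorem 6.1.** *For a kit $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is universal.*
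2. *$\chi_{\mathcal G}=x-y$.*
3. *$F(\mathcal G)=K$, and for each irreducible $\pi\in R$ some member of $\mathcal G$ is not blind to $\pi$.*

*Proof.* The delay $\mathrm{Del}=\ker[s\;\;{-1}]$ is universal, by fullness of the syntax of [FRS]. It is controllable, and its obstruction polynomial is $x-y$. By Lemma 4.2, $\mathcal G$ is universal iff $\chi_{\mathcal G}\mid x-y$. The reverse divisibility always holds, so the first two statements are equivalent.

If $\chi_{\mathcal G}=x-y$, then $F(\mathcal G)\ne k$ and $\Delta_{F(\mathcal G)}\mid\chi_{\mathrm{Del}}$. Proposition 4.4(2) gives $F(\mathcal G)\supseteq F(\mathrm{Del})=K$. Whenever $F(\mathcal G)=K$ we have $\chi_{\mathcal G}=g(y)(x-y)$, so Proposition 4.4(3) completes the proof. ∎

For an intermediate field $F\neq k$ and an irreducible $\pi\in R$, define
$$\mathcal L_F=\{B:F(B)\subseteq F\},\qquad \mathcal D_\pi=\{B: B\text{ is blind to }\pi\}.$$

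**Theorem 6.2.** *The maximal proper classes are exactly the following, and they are pairwise distinct:*

- *$\mathcal L_F$, for $F$ maximal among the proper subfields of $K$ containing $k$;*
- *$\mathcal D_\pi$, for $\pi$ irreducible in $R$, taken up to units.*

*Every proper class is contained in one of them.*

*Proof.* By Proposition 4.4, these sets are defined by the conditions $\Delta_F\mid\chi_B$ and $\pi(y)\mid\chi_B$. By Lemma 4.2(2) they are classes.

Every proper intermediate field lies in a maximal one: those other than $k$ have finite index in $K$, and $k\subset k(s^2)$. By Theorem 6.1, every proper class therefore lies in a listed class.

For maximal $F=k(p/q)$, the behaviour $\ker[p\;\;{-q}]$ has field $F$ and obstruction polynomial $\Delta_F$. It lies in $\mathcal L_F$ and in no other listed class. The behaviour $\ker[\pi s\;\;{-\pi}]$ has field $K$ and obstruction polynomial $\pi(y)(x-y)$. It lies in $\mathcal D_\pi$ and in no other listed class. So the listed classes are proper and pairwise incomparable, and hence maximal. ∎

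### 6.2 The rest of the lattice

The bottom of the lattice of classes can also be listed. The lattice as a whole is much more complicated.

**Proposition 6.3.**

1. *The minimal classes strictly above the static class are the $\langle\ker h\rangle$, one for each nonzero non-unit $h\in R$ up to units. Every class with a non-static member contains one of them.*
2. *Every finite lattice embeds in the lattice of classes.*

*Proof.* See Appendix A.2. ∎

For instance, the running example of [FRS] says that $w_1-w_2\in\ker(s+1)$. It therefore generates a minimal class.

## 7 The cost of a delay

Lemma 3.3 keeps count of components, so it also tells us how large a network must be. The **order** of $B$ is the least sum of row degrees of a matrix $P$ over $k[s]$, without zero rows, such that $B=\ker P$. This is its McMillan degree [Wi].

**Theorem 7.1.** *Let $\delta\ge2$.*

1. *If $B$ has order $\delta$ and $\{B\}$ is universal, then the delay is a network with at most $\delta-1$ copies of $B$.*
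2. *If $\operatorname{char}k\nmid\delta(\delta-1)$, there is a universal controllable behaviour of order $\delta$, with three terminals, for which $\delta-1$ copies are necessary.*

### 7.1 The upper bound

*Proof of part 1.* Take $P$ with rows $P_i$ of degrees $\nu_i$ summing to $\delta$, and let $Q_l$ be the columns of $Q$. By Theorem 6.1, the gcd of the $P_i(y)Q_l(x)$ in $k(x)[y]$ is $y^t(y-x)$ for some $t\ge0$. The quotients
$$\varphi_{il}=\frac{P_i(y)Q_l(x)}{y^t(y-x)}\in k(x)[y]$$
have gcd $1$ and satisfy $\deg\varphi_{il}\le\nu_i-1$.

We claim that $1$ is a $k(x)$-linear combination of terms $y^j\varphi_{il}$ involving at most $\delta-1$ distinct pairs $(i,j)$.

Among the rows having a nonzero $\varphi_{il}$, let row $1$ have least degree. Choose a nonzero $\varphi=\varphi_{1l}$, of degree $b\le\nu_1-1$. If $b=0$, one pair suffices.

If $b>0$, Bézout's identity shows that the $y^j\varphi_{il}$ with $0\le j<b$ span $k(x)[y]/(\varphi)$. Select $b$ of them that form a basis, and let $\nu$ be the largest $\nu_i$ among the rows selected. Then
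$$1=(\text{a combination of the selected terms})+c\,\varphi,\qquad c\in k(x)[y].$$
Here $\deg(c\varphi)\le(b-1)+(\nu-1)$, so $\deg c\le\nu-2$. There are two cases.

- If all selected terms come from row $1$, only pairs $(1,j)$ with $j\le\nu_1-2$ occur. There are at most $\nu_1-1\le\delta-1$ of them.
- Otherwise $\nu=\nu_i$ for some $i\ne1$, by the choice of row $1$. The number of pairs is then at most $b+\nu-1\le\nu_1+\nu_i-2\le\delta-2$.

This proves the claim.

Multiply by $y^t(y-x)$, clear denominators, and group the terms by the equation $s^jP_i$. We obtain
$$c_0(x)\,y^t(y-x)=\sum_{\kappa=1}^m r_\kappa(y)v_\kappa(x),\qquad m\le\delta-1,$$
with $c_0\neq0$, $r_\kappa\in B^\perp$ and $v_\kappa\in QR^d$.

Apply both sides to $\iota\otimes1$. By (3), the left side becomes $w\boxtimes r$ for $w=(c_0\iota,sc_0\iota)$ and $r=s^t[s\;\;{-1}]$. Lemma 3.3 gives a network $D$ with $m$ copies of $B$ and $w\in D\subseteq\mathrm{Del}$. Every equation satisfied by $w$ is a multiple of $[s\;\;{-1}]$, so $D=\mathrm{Del}$. ∎

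### 7.2 The lower bound

Let $C_n$ be the monic Chebyshev polynomial, defined by $C_n(z+z^{-1})=z^n+z^{-n}$. Put
$$P=[\,1\;\;C_{\delta-1}\;\;C_\delta\,],\qquad B_\delta=\ker P,\qquad\gamma=(C_{\delta-1},C_\delta).$$
The behaviour $B_\delta$ is controllable. It has order $\delta$, since each of its polynomial equations is a polynomial multiple of $P$. The index of its transfer field in $K$ divides both $\delta-1$ and $\delta$. So it is universal by Corollary 5.2.

The obstacle to a small network is the set of double points of the plane curve $\gamma$. The link between inverting a parametrisation and curves through the singular points is classical; see [Bu] for determinantal forms of it. The following count is also classical.

**Lemma 7.2.** *Suppose $\operatorname{char}k\nmid\delta(\delta-1)$. There are at least $(\delta-1)(\delta-2)$ nonzero $\alpha\in\bar k$ such that $\gamma(\alpha)=\gamma(\beta)$ for some $\beta\ne\alpha$.*

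*Proof.* See Appendix A.3. ∎

*Proof of Theorem 7.1, part 2.* Suppose the delay is a network with $m$ copies of $B_\delta$. Apply Lemma 3.3 to $w=(\iota,s\iota)$ and $r=[s\;\;{-1}]$, and then apply $\rho\otimes1$. Since $B_\delta^\perp=RP$, this gives
$$y-x=\sum_{j=1}^m u_j(y)\,P(y)v_j(x),\qquad u_j\in R,\quad v_j\in K^3,\quad Pv_j=0. \tag{4}$$

Let $L$ be the $k$-space of columns of $m$ polynomials of degree at most $1$ in two variables $X,Y$. Write $u$ for the row $(u_1,\dots,u_m)$, and define
$$\mu\colon L\to k[y^{\pm1}],\qquad\mu(\ell)=u(y)\,\ell(\gamma(y)).$$
Extend $\mu$ linearly over $k(x)$. Let $\lambda\in k(x)\otimes L$ have entries $\lambda_j=[1\;\;X\;\;Y]\,v_j(x)$. Then (4) says that
$$\mu(\lambda)=y-x,\qquad\lambda(\gamma(x))=0.$$

As $1$ and $x$ are independent over $k$, both $1$ and $y$ lie in $\mu(L)$. Choose $a,b\in L$ with $\mu(a)=1$ and $\mu(b)=y$. Writing $Z\subseteq L$ for the kernel of $\mu$, we have $\lambda-(b-xa)\in k(x)\otimes Z$.

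Choose $z_1,\dots,z_e\in Z$ whose values at $\gamma(x)$ form a basis of the $k(x)$-span of $\{z(\gamma(x)):z\in Z\}$. Evaluating at $\gamma(x)$ gives
$$b(\gamma(x))-x\,a(\gamma(x))\in\operatorname{span}_{k(x)}\{z_i(\gamma(x))\}. \tag{5}$$
By the definition of $\mu$, we also have the Laurent polynomial identities
$$u(x)\,z_i(\gamma(x))=0,\qquad u(x)\,a(\gamma(x))=1. \tag{6}$$
So the columns $z_1,\dots,z_e,a$ are independent at $\gamma(x)$, and $m\ge e+1$.

Let $M\in k[X,Y]$ be any minor of size $e+1$ of $[z_1\cdots z_e\;a]$. Let $M'$ be the same minor with $b$ in place of $a$. By (5),
$$M'(\gamma(x))=x\,M(\gamma(x)).$$
Take $\alpha,\beta$ as in Lemma 7.2. Evaluating at both gives $\alpha M(\gamma(\alpha))=\beta M(\gamma(\alpha))$, so $M(\gamma(\alpha))=0$. Hence $z_1,\dots,z_e,a$ are dependent at $\gamma(\alpha)$.

Since $\alpha\ne0$, we may evaluate (6) at $\alpha$. It shows that the dependence does not involve $a$. So $z_1,\dots,z_e$ are already dependent at $\gamma(\alpha)$.

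Some $e\times e$ minor of $[z_1\cdots z_e](\gamma(x))$ is a nonzero polynomial in $x$, where the empty minor is $1$. It has degree at most $e\delta$, and vanishes at every $\alpha$ of Lemma 7.2. Therefore
$$e\delta\ge(\delta-1)(\delta-2)>(\delta-3)\delta.$$
Thus $e\ge\delta-2$, and $m\ge\delta-1$. ∎

### 7.3 Comparison to transfer functions

The lower bound depends on asking for the exact behaviour. Over $\mathbb Q$, the system $B_3$ is
$$w_0+(s^2-2)w_1+(s^3-3s)w_2=0.$$
Imposing $w_0=-w_1$ on a single copy gives $(s^2-3)(w_1+sw_2)=0$. Up to sign this has the transfer function of a delay, but it also has two uncontrollable modes. By Theorem 7.1, no wiring of one copy gives the delay exactly.

Two copies do. Reading off $-(w_0+w_1)$, one copy sends a hidden signal $z$ to $(s^2-3)z$, and the other sends it to $s(s^2-3)z$. Since $s^2-3$ is surjective, the relation between these two outputs is the delay.

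## 8 Conclusion

With static components free, the systems that a kit builds are determined by the module $J(\mathcal G)$, and its universality by a single polynomial. One factor of that polynomial is the classical invariant of a subfield of $k(s)$. The other arises because registers may start in arbitrary states, and it accounts for a family of maximal classes that transfer functions cannot detect.

Two questions are left open. We have not determined whether the bound $\delta-1$ is attained when the characteristic divides $\delta(\delta-1)$. Nor have we treated networks in which adders and amplifiers must themselves be built from the kit.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.5

Write $\chi=\chi_{\mathcal G}$. We first show that a nonzero $\chi$ acts injectively on $E\otimes R$.

Let $E_t$ be the torsion submodule of $E$. Then $E/E_t$ is a $K$-vector space, so $(E/E_t)\otimes R$ is free over $k(x)[y^{\pm1}]$. Hence any $u\neq0$ with $\chi u=0$ lies in $E_t\otimes R$. Multiplying by a polynomial in $x$, we may assume that $u\ne0$ is killed by an irreducible $\pi(x)$. Then $u\in\ker\pi\otimes R\cong\Lambda/(\pi(x))$. This is a domain, in which the primitive element $\chi$ is nonzero. That contradicts $\chi u=0$.

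Let $\varepsilon$ generate $\ker h$ as an $R$-module. Then $\varepsilon\otimes1$ generates $\ker h\otimes R$ over $\Lambda$, with annihilator $(h(x))$. The trajectories of $B_i$ killed by $h$ are generated by the columns of $T_i\varepsilon$, and they include $(B_i)_a$. Put $\mathfrak a=\mathfrak a_1+\dots+\mathfrak a_m$. By (3) and Lemma 4.2,
$$J(\mathcal G)=\chi\,(E\otimes R)+\mathfrak a\,(\varepsilon\otimes1),\qquad J(B_0)=\chi_{B_0}(E\otimes R)+\mathfrak a_0(\varepsilon\otimes1).$$
By Theorem 3.4, the stated conditions are sufficient.

Conversely, let $B_0\in\langle\mathcal G\rangle$. Then $\chi\mid\chi_{B_0}$ by Lemma 4.2. For $a_0\in\mathfrak a_0$ we can write
$$(a_0-a)(\varepsilon\otimes1)=\chi u,\qquad a\in\mathfrak a,\quad u\in E\otimes R,$$
taking $u=0$ if $\chi=0$. Multiplying by $h(x)$ and using injectivity gives $h(x)u=0$. So $u=c\cdot(\varepsilon\otimes1)$ for some $c\in\Lambda$. Thus $a_0-a-\chi c\in(h(x))$, as required.

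It remains to decide the conditions. The Smith forms give the matrices $Q$, the polynomial $h$, and the $T_i$. In the notation of §2 we may take
$$T=U'^{-1}\operatorname{diag}(h/h_1,\dots,h/h_{n-d},1,\dots,1).$$
The first condition is a gcd computation and a division. For the second, $\Lambda/(h(x))$ is free of finite rank over the Euclidean ring $k[y^{\pm1}]$. Ideal membership is therefore a finite linear system over that ring, which a Smith form solves. ∎

### A.2 Proof of Proposition 6.3

For pairwise coprime nonzero non-units $h_1,\dots,h_n$, let $\mathcal A(h_1,\dots,h_n)$ consist of the behaviours
$$W\otimes E+\textstyle\sum_iW_i\otimes\ker h_i,\qquad W\subseteq W_i\subseteq k^N,\quad N\geq 0.$$
Choose a $k$-linear complement $E'$ of $\bigoplus_i\ker h_i$ in $E$. The behaviour above is then
$$(W\otimes E')\oplus\textstyle\bigoplus_i(W_i\otimes\ker h_i),$$
so it determines $W$ and the $W_i$. Direct sums, and images and preimages under matrices over $k$, act summand by summand. Hence $\mathcal A(h_1,\dots,h_n)$ is a class, and it is generated by the $\ker h_i$.

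*Part 1.* A non-static member of $\mathcal A(h)$ has $W\ne W_1$. A row over $k$ that kills $W$ but not $W_1$ maps it onto $\ker h$. So $\mathcal A(h)$ is minimal. Its members with one terminal are $0$, $\ker h$ and $E$, so it determines $h$ up to a unit.

Now let $\mathcal C$ be a class with a non-static member. We must find some $\ker h$ in $\mathcal C$, with $h$ a nonzero non-unit.

Suppose $F(\mathcal C)=k(p/q)\ne k$. By Theorem 5.1, $\mathcal C$ contains $\ker[gp\;\;{-gq}]$. Imposing $w_2=0$, $w_1=0$ or $w_1=w_2$ shows that it contains $\ker gp$, $\ker gq$ and $\ker g(p-q)$. Since $p/q\notin k$, the polynomials $p$, $q$, $p-q$ are nonzero and are not all monomials. One of the three kernels therefore serves.

Suppose $F(\mathcal C)=k$. A non-static member $B$ has $B_c=W\otimes E$ and contains some $w\notin B_c$. Choose a row $\lambda$ over $k$ with $\lambda W=0$ and $\lambda w\ne0$. Then $\lambda B=\lambda B_a$ is a nonzero finite-dimensional behaviour in $E$, so it has the required form.

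*Part 2.* Fix pairwise non-associate irreducibles $\pi_1,\dots,\pi_n$. To a partition $\Pi$ of $\{1,\dots,n\}$ assign the class $\mathcal A_\Pi$ whose $h$'s are the products of the $\pi_i$ over the blocks. It consists of the members of $\mathcal A(\pi_1,\dots,\pi_n)$ for which $W_i=W_j$ whenever $i$ and $j$ share a block.

This assignment is injective, and the intersection of two such classes corresponds to the finest common coarsening. Their join corresponds to the coarsest common refinement, because $\ker h\cap\ker h'=\ker\gcd(h,h')$. So the dual of each finite partition lattice embeds in the lattice of classes.

Pudlák and Tůma proved that every finite lattice embeds in a finite partition lattice [PT]. Applying this to the dual of the given lattice finishes the proof. ∎

### A.3 Proof of Lemma 7.2

Put $n=\delta-1$. Since $n\delta$ is even, the characteristic does not divide $2n\delta$. Take $a,b\in\bar k\setminus\{\pm1\}$ with $a^{2n}=b^{2\delta}=1$, and put
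$$\alpha=ab+(ab)^{-1},\qquad\beta=ab^{-1}+a^{-1}b.$$
As $a^n=a^{-n}$ and $b^\delta=b^{-\delta}$, we have $\gamma(\alpha)=\gamma(\beta)$. Also $\alpha-\beta=(a-a^{-1})(b-b^{-1})\ne0$.

There are $4(n-1)(\delta-1)$ pairs $(a,b)$. The groups of $2n$-th and $2\delta$-th roots of unity meet in $\{\pm1\}$, so $(a,b)\mapsto ab$ is at most two-to-one. So is $z\mapsto z+z^{-1}$. This leaves at least $(\delta-2)(\delta-1)$ values of $\alpha$.

Finally, $\alpha=0$ would give $(ab)^2=-1$. If $n$ is even, this forces $b^{2n}=1$ and hence $b=\pm1$. If $\delta$ is even, it forces $a=\pm1$ in the same way. Both are excluded. ∎
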